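# Collision-Free and Occlusion-Free Formation Control on Convex Plane Graphs Without a Common Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sparse sensing graph, most pairs of agents never see each other, yet they can collide or block each other's links. This paper shows that the cycles of a plane sensing graph can prevent both events. Suppose that the links of the target formation do not cross and that all its faces, including the outer one, are bounded by strictly convex polygons. Each interior agent writes its position as a convex combination of those of its neighbors and compares the weights with the prescribed ones by relative entropy. The boundary agents add a barrier whose two gains satisfy one explicit inequality. Among the configurations with the same convex faces as the target, the resulting gradient flow has no undesired equilibrium. From every such configuration it converges exponentially to the target, up to translation and rotation. The agents, modeled as points, stay a positive distance from all other agents and from all links other than their own. For maximal planar graphs, no controller achieves this from a larger set. The controller needs no memory, common orientation, or proximity sensing, and exchanges at most two scalars per edge direction. In contrast, on a path of $N$ agents, no memoryless locally Lipschitz law restricted to $(N-8)/6$ hops reaches the target without crossings from almost all non-crossing configurations. With virtual agents and communication around each face, the method extends to every connected plane graph.

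## I. Introduction

A formation controller must bring a team to a prescribed shape using the few relative measurements that are available [1]. Without a common orientation, large regions of attraction have been obtained with complex Laplacians [2], orientation estimation [3], and distance-based gradient laws on triangulated Laman graphs [4]. Zhao, Wu, and García de Marina [5], motivated by line-of-sight (LoS) restrictions, showed that virtual phases give an almost globally convergent gradient flow on any tree. Their controller has no collision avoidance, and they leave the use of cycles open. Bautista Villar *et al.* [6] then showed that the problem on a tree is convex in lifted coordinates. This removes the undesired equilibria and keeps *neighbors* apart, but again leaves cycles open.

These results do not protect agents that are not neighbors, and they allow an agent to pass through a link and interrupt its measurement. Adding repulsive terms requires further sensing and may create equilibria. Some restriction on the initial conditions is also unavoidable, because continuous feedback of the relative positions cannot stabilize a shape safely from every collision-free configuration [7]. We therefore ask whether the sensing links alone can keep every LoS open, from every configuration for which topology permits it.

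Cycles are usually regarded as an obstacle to global convergence [8]. Here they are what makes it possible. Our starting point is Tutte's theorem [9]: a suitable plane graph with a convex boundary has no crossings if each interior vertex is a strict convex combination of its neighbors. Crossing-free motions between drawings exist by theorems of Cairns [10] and Thomassen [11]. Floater and Gotsman [12] construct them by interpolating the weights of these combinations, and Luo [13] uses the weights to show that the space of triangulated drawings with a fixed convex boundary is contractible. Such interpolations are centralized, since they solve a linear system over the whole graph at each instant.

We turn this parameterization into local feedback. Each agent minimizes a convex function over the weights that are consistent with its own measurements. The minimum is Owen's empirical likelihood statistic [14], and related weights have been used as barycentric coordinates [15]. The key observation is that the sum of these minima has no spurious critical point. Table I compares the closest methods.

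**Table I. Guarantees of the closest methods.**

| | Distances [4] | Virtual phases [5] | Lifted coordinates [6] | Morphing [12] | This paper |
|---|---|---|---|---|---|
| Graph | Triangulated Laman | Tree | Tree | Convex plane | Convex plane |
| Computation | Local | Local, with memory | Local, with memory | Centralized | Local, memoryless |
| Undesired equilibria | Unstable ones, and flipped shapes | Saddles | None | Not a feedback | None |
| Initial conditions | Almost all | Almost all | Distinct neighbors | Same convex faces | Same convex faces |
| Collisions excluded | Neighbors | No | Neighbors | All pairs | All pairs |
| Occlusions excluded | No | No | No | Yes | Yes |

The contributions are the following.

- For any target with strictly convex faces, we give a distributed gradient controller that, under one gain inequality, converges exponentially from every configuration with the same convex faces. It causes no collision or occlusion (Theorems 2 and 3). For maximal planar graphs, this set of initial conditions is the largest possible (Corollary 1). To our knowledge, no earlier local feedback has these properties.
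- We prove that trees are not enough in general. On a path, a memoryless locally Lipschitz law that succeeds from almost all non-crossing configurations needs information from a number of hops proportional to $N$ (Theorem 1).
- With virtual agents and communication around faces, the controller applies to every connected plane graph and every initial configuration with the embedding of the target (Theorem 4).

Sections II and III fix the notation and state the problem. Section IV introduces the virtual weights and examines the role of the graph. Section V contains the controller, its analysis, and its implementation. Section VI works out two examples, and Section VII concludes.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge3$ vertices and neighbor sets $\mathcal N_i$. A configuration $p\in\mathbb R^{2N}$ draws each edge as a closed segment, called a *link*. The *clearance* $\delta(p)$ is the smallest distance between an agent and a link not incident with it. Any two agents are at least $\delta(p)$ apart, since one of them has a link not incident with the other.

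The configuration is *non-crossing* if $\delta(p)>0$ and links without a common agent are disjoint. Its *embedding* then consists of the counterclockwise order of the links at each agent and the choice of the unbounded face. Non-crossing configurations form an open set, on which the embedding is locally constant.

A non-crossing configuration is *convex* if every face, including the unbounded one, is bounded by a strictly convex polygon.

### B. Planar Geometry

Let $R(\theta)$ be the rotation by $\theta$, and let $E:=R(\pi/2)$. We write $[x,y,z]$ for the determinant with rows $(1,x^\top)$, $(1,y^\top)$, $(1,z^\top)$, which is twice the signed area of the triangle $xyz$. We also write $s_+:=\max\{s,0\}$. A closed polygon with nonzero sides, whose turning angles lie in $(0,\pi)$ and add up to $2\pi$, is strictly convex.

## III. Problem Formulation

The agents are points with the dynamics $\dot p_i=u_i\in\mathbb R^2$. Agent $i$ measures $r_{ij}:=p_j-p_i$ in its own frame, only for $j\in\mathcal N_i$. Given a non-crossing target $p^*$, the desired set is

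$$\mathcal S^*:=\{\mathbf 1_N\otimes b+(I_N\otimes R(\theta))p^*:\ b\in\mathbb R^2,\ \theta\in\mathbb R\}.$$

Except in Sections IV-C and V-D, we assume that $p^*$ is convex. Let $\mathcal C$ be the open set of convex configurations with the embedding of $p^*$. The *boundary agents* $\mathcal V_B=\{1,\dots,m\}$ are the vertices of the outer polygon, numbered counterclockwise modulo $m$. The remaining agents form the set $\mathcal V_I$ of *interior agents*.

**Problem 1.** Design a memoryless law in which each agent uses its own measurements and scalars that its neighbors compute from theirs. For every $p(0)\in\mathcal C$, the configuration must remain non-crossing, with

$$\inf_{t\ge0}\delta(p(t))>0,\qquad \operatorname{dist}(p(t),\mathcal S^*)\to0 .$$

**Remark 1.** Convexity is mainly a condition on the choice of links. Any target without three collinear agents is convex for any triangulation of its points, which has at most $3N-6$ links. Rigidity is not required. Every 3-connected planar graph has convex configurations [9], including the cubic ones, which have $3N/2$ links.

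## IV. Geometric Representation and Graph Condition

### A. Barycentric Parameterization and Virtual Weights

Let $p\in\mathcal C$ and $i\in\mathcal V_I$. All angles between consecutive links of $i$ are smaller than $\pi$, so $p_i$ lies in the interior of the convex hull of its neighbors. Hence there are weights such that

$$w_{ij}>0,\qquad \sum_{j\in\mathcal N_i}w_{ij}=1,\qquad \sum_{j\in\mathcal N_i}w_{ij}r_{ij}=0. \tag{1}$$

Fix any weights $w^*_{ij}$ that satisfy (1) at $p^*$, and define

$$\mathcal H_i(p):=\max_{\lambda}\ \sum_{j\in\mathcal N_i}w^*_{ij}\ln\big(1+\lambda^\top r_{ij}\big), \tag{2}$$

where $\lambda\in\mathbb R^2$ ranges over the set on which all the logarithms are defined.

**Lemma 1.** *On $\mathcal C$, problem (2) has a unique maximizer $\lambda_i$, which depends smoothly on $p$. The virtual weights*

$$w_{ij}:=\frac{w_{ij}^*}{1+\lambda_i^\top r_{ij}} \tag{3}$$

*satisfy (1), and*

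$$0\le\mathcal H_i=\sum_jw^*_{ij}\ln\frac{w^*_{ij}}{w_{ij}}\le\sum_jw_{ij}(\lambda_i^\top r_{ij})^2, \tag{4}$$

$$\nabla_{p_i}\mathcal H_i=-\lambda_i,\qquad \nabla_{p_j}\mathcal H_i=w_{ij}\lambda_i\quad(j\in\mathcal N_i). \tag{5}$$

*On $\mathcal S^*$, we have $\lambda_i=0$ and $\mathcal H_i=0$.*

*Proof.* The vectors $r_{ij}$ positively span the plane, so the domain in (2) is a bounded open polygon containing $0$. The objective has a negative definite Hessian and tends to $-\infty$ at the boundary. The maximizer is therefore unique, and it is smooth by the implicit function theorem.

Stationarity reads $\sum_jw_{ij}r_{ij}=0$. It holds with $\lambda_i=0$ on $\mathcal S^*$. It also gives

$$\sum_jw_{ij}=\sum_jw_{ij}(1+\lambda_i^\top r_{ij})=1.$$

Taking $\lambda=0$ in (2) shows that $\mathcal H_i\ge0$. The inequality $\ln(1+s)\le s$ yields

$$\mathcal H_i\le\sum_jw_{ij}(1+\lambda_i^\top r_{ij})\lambda_i^\top r_{ij}=\sum_jw_{ij}(\lambda_i^\top r_{ij})^2 .$$

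Finally, stationarity allows us to differentiate (2) with $\lambda=\lambda_i$ held fixed, which gives (5). ∎

For any weights $w'$ satisfying (1), Jensen's inequality gives

$$\sum_jw^*_{ij}\ln\frac{w'_{ij}}{w_{ij}}\le\ln\sum_jw'_{ij}(1+\lambda_i^\top r_{ij})=0 .$$

Thus (3) selects, among the weights consistent with the measurements, those closest to $w^*$ in relative entropy.

### B. Spanning Forests and the Areas of the Faces

Set $w_{ij}=0$ for $j\notin\mathcal N_i$. Split the matrix $(w_{ij})_{i\in\mathcal V_I,\,j\in\mathcal V}$ into its interior columns $W_I$ and its boundary columns $W_B$, and let $L:=I-W_I$.

A *selection* $\sigma$ assigns a neighbor $\sigma(i)$ to each interior agent, and has the weight $w(\sigma):=\prod_{i\in\mathcal V_I}w_{i\sigma(i)}$. It is a *forest* if it has no directed cycle. Iterating a forest from agent $i$ ends at a boundary agent $\rho_\sigma(i)$, where $\rho_\sigma(i)=i$ for $i\in\mathcal V_B$. Forests exist because $\mathcal G$ is connected.

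The next identity is a form of the all-minors matrix-tree theorem [16]. Its combination with planarity follows a standard idea in total positivity [17].

**Lemma 2.** *If $w$ satisfies (1) at $p$, then $\det L=\sum_\sigma w(\sigma)>0$, and for any agents $a,b,c$,*

$$[p_a,p_b,p_c]=\sum_\sigma\frac{w(\sigma)}{\det L}\,\big[p_{\rho_\sigma(a)},p_{\rho_\sigma(b)},p_{\rho_\sigma(c)}\big]. \tag{6}$$

*Both sums run over the forests.*

*Proof.* Let $X_I$ and $X_B$ have the rows $(1,p_i^\top)$ of the interior and boundary agents, respectively. Then (1) reads $LX_I=W_BX_B$. Let the matrix $[S_I\ \ S_B]$ select the agents $a,b,c$, and define

$$M:=\begin{bmatrix}L&-W_BX_B\\ S_I&S_BX_B\end{bmatrix}.$$

Row $i\in\mathcal V_I$ of $M$ is the average, with weights $w_{ij}$, of the rows obtained by giving all the weight to one neighbor $j$. By multilinearity,

$$\det M=\sum_\sigma w(\sigma)\det M_\sigma,\qquad \det L=\sum_\sigma w(\sigma)\det L_\sigma .$$

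Here the sums run over all selections, and $M_\sigma$, $L_\sigma$ use the 0–1 weights of $\sigma$.

If $\sigma$ has a cycle, the rows of that cycle add up to zero, and both determinants vanish. If $\sigma$ is a forest, then $I-L_\sigma$ is nilpotent, so $\det L_\sigma=1$. The linear system with the weights of $\sigma$ places each agent $i$ at $p_{\rho_\sigma(i)}$. The Schur complement formula therefore gives $\det M_\sigma=[p_{\rho_\sigma(a)},p_{\rho_\sigma(b)},p_{\rho_\sigma(c)}]$.

In particular, $\det L>0$. The same formula applied to $M$ gives $\det M=[p_a,p_b,p_c]\det L$. ∎

**Proposition 1.** *Let $p\in\mathcal C$, $s_{ij}:=\ln(w_{ij}/w^*_{ij})$, and*

$$\Omega:=\sum_{i\in\mathcal V_I}\Big(\max_{j\in\mathcal N_i}s_{ij}-\min_{j\in\mathcal N_i}s_{ij}\Big),\qquad \beta(p):=\min_{1\le i<j<l\le m}\frac{[p_i,p_j,p_l]}{[p^*_i,p^*_j,p^*_l]} .$$

*If distinct agents $a,b,c$ lie in counterclockwise order on a bounded face, then*

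$$[p_a,p_b,p_c]\ge\beta(p)\,e^{-\Omega}\,[p_a^*,p_b^*,p_c^*]. \tag{7}$$

*Proof.* Fix a forest $\sigma$. If two of the roots of $a,b,c$ coincide, the corresponding determinant in (6) vanishes at both $p$ and $p^*$.

Otherwise, the paths from $a,b,c$ to their roots are vertex-disjoint. Extend them to a common point inside the face. This gives three arcs that share only that point and meet the outer polygon only at their ends. They reach the polygon in the cyclic order in which they leave the point, so the roots are in counterclockwise order.

In both cases, the determinant at $p^*$ is nonnegative, and the one at $p$ is at least $\beta(p)$ times as large. Moreover, every ratio $w(\sigma)/w^*(\sigma)$ lies between $\exp\sum_i\min_js_{ij}$ and $\exp\sum_i\max_js_{ij}$. Hence each coefficient in (6) is at least $e^{-\Omega}$ times its value for $w^*$. Comparing (6) at $(p,w)$ and at $(p^*,w^*)$ proves (7). ∎

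Thus no face can flatten unless the boundary polygon degenerates or a virtual weight tends to zero.

### C. An Obstruction on Paths

A path has no comparable local warning. Call a law on the path $1,\dots,N$ a *$d$-hop law* if each $u_i$ is a locally Lipschitz function of the displacements $p_j-p_i$, $|j-i|\le d$, defined whenever these agents form a non-crossing path. The functions may differ between agents and may use a common orientation.

**Theorem 1.** *Let $\mathcal G$ be a path with $N\ge6d+8$, $d\ge1$, and let $p^*$ be non-crossing. For every $d$-hop law, there is a nonempty open set of non-crossing initial configurations from which the solution either fails to remain non-crossing for all $t\ge0$ or does not approach $\mathcal S^*$.*

*Proof.* We may assume that no nonempty open set of non-crossing initial conditions leads to a contact. Call a configuration *monotone* if the abscissas of $p_1,\dots,p_N$ strictly increase. We claim that no link rotates at a monotone configuration.

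*Test configurations.* Consider the link $\{k,k+1\}$, with unit direction $e$ and either unit normal $\nu$. By symmetry, assume $k\le N/2$. Fix $s\in\{1/3,2/3\}$ and set $x:=(1-s)p_k+sp_{k+1}$.

Keep the agents $1,\dots,k+1+d$ in place, so that $u_k$ and $u_{k+1}$ are unchanged. With $v:=N-d$, move the last $2d+1$ agents to

$$p_{v+j}=x+\varepsilon je+(\eta+\gamma j^2)\nu,\qquad |j|\le d .$$

Here $\varepsilon>0$ is small and the same for all choices of $s$ and $\nu$, and $\gamma,\eta>0$ are much smaller.

At least $N-3d-k-2\ge2$ agents remain. Use them to join the two pieces. Leave agent $k+1+d$ vertically on the side of $\nu$, pass the heights of all the placed agents, return horizontally, and reach agent $v-d$ vertically. The resulting configuration is non-crossing.

*Contact condition.* At $\eta=0$, the only contact is that of agent $v$ with the point $x$. Since $v-k>2d$, no agent observes both, and the closed loop is locally Lipschitz near this configuration. The signed distance from $v$ to the link has the derivative

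$$\nu^\top\big(u_v-(1-s)u_k-su_{k+1}\big). \tag{8}$$

If (8) were negative, all sufficiently close initial conditions with positive distance would lead to a contact. Hence (8) is nonnegative.

As $\gamma\to0$, the input $u_v$ tends to its value for a straight chain of direction $e$ and spacing $\varepsilon$. This value depends on neither $s$ nor $\nu$. Using both normals shows that (8) vanishes in the limit. Subtracting the identities for the two values of $s$ gives $\nu^\top(u_{k+1}-u_k)=0$, which is the claim.

*Conclusion.* From a monotone initial configuration, all link directions stay constant as long as the solution is non-crossing. The monotone configurations whose angle at agent 2 differs from that of $p^*$ form the required open set. ∎

## V. Controller Design and Convergence Analysis

### A. Barycentric Formation Controller

For $i\in\mathcal V_B$, write $p_{i+1}-p_i=\ell_iq_i$ with $\ell_i>0$ and $\|q_i\|=1$. Let $\alpha_i\in(0,\pi)$ be the interior angle of the outer polygon at $i$. Stars denote values at $p^*$. With positive gains $k_\ell,k_\alpha,k_w$, define

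$$\mathcal H_B:=k_\ell\sum_{i=1}^m\Big(\ell_i-\ell_i^*-\ell_i^*\ln\frac{\ell_i}{\ell_i^*}\Big)+k_\alpha\sum_{i=1}^m\Big((\alpha_i-\alpha_i^*)\cot\alpha_i^*-\ln\frac{\sin\alpha_i}{\sin\alpha_i^*}\Big),$$

$$\mathcal H:=\mathcal H_B+k_w\sum_{i\in\mathcal V_I}\mathcal H_i .$$

Each summand of $\mathcal H_B$ has a positive second derivative in its own variable. It attains its minimum $0$ at the target value and tends to infinity at both ends of its interval.

Let $P$ be the perimeter and $h$ the minimum width of the outer polygon of $p^*$. We assume from now on that

$$\frac{k_\alpha}{k_\ell}\ge\frac{2mP^3}{h^2}. \tag{9}$$

The gain $k_w$ is arbitrary.

With $\mu_i:=\cot\alpha_i^*-\cot\alpha_i$, the gradient of $\mathcal H_B$ with respect to the side vector $p_{i+1}-p_i$ is

$$g_i:=k_\ell\Big(1-\frac{\ell_i^*}{\ell_i}\Big)q_i+k_\alpha\frac{\mu_{i+1}-\mu_i}{\ell_i}Eq_i .$$

By (5), the gradient flow $\dot p=-\nabla\mathcal H$ is realized by

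$$u_j=-k_w\sum_{i\in\mathcal N_j\cap\mathcal V_I}w_{ij}\lambda_i+\begin{cases}k_w\lambda_j,&j\in\mathcal V_I,\\ g_j-g_{j-1},&j\in\mathcal V_B.\end{cases} \tag{10}$$

### B. Convergence Analysis

We first treat the outer polygon alone.

**Lemma 3.** *Under (9), every critical point of $\mathcal H_B$ among the strictly convex counterclockwise $m$-gons is a translated and rotated copy of the target polygon.*

*Proof.* Choose the unit of length so that $P=1$, and divide $\mathcal H_B$ by the resulting length gain. The gains become $1$ and $\kappa\ge2m/h^2$. Since $h\le1/2$, we have $\kappa\ge2$.

At a critical point, all the $g_i$ equal one vector $f$. Therefore

$$f^\top q_i=1-\frac{\ell_i^*}{\ell_i}<1,\qquad \kappa|\mu_{i+1}-\mu_i|\le\|f\|\ell_i . \tag{11}$$

The closure condition $\sum_i\ell_iq_i=0$ then gives $\sum_i\ell_i=1$. Going the shorter way around the polygon, any two of the $\mu_i$ differ by at most $\|f\|/(2\kappa)$. Each $\mu_i$ has the sign of $\alpha_i-\alpha_i^*$, and these differences add up to zero. Hence

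$$|\alpha_i-\alpha_i^*|\le|\mu_i|\le\frac{\|f\|}{2\kappa}. \tag{12}$$

If $f=0$, all lengths and angles are correct. Suppose that $f\ne0$.

*A bound on $f$.* The direction of $f$ lies between $q_{i-1}$ and $q_i$ for some $i$, and so within the angle $(\pi-\alpha_i)/2$ of one of them. By (11),

$$\|f\|<\frac1{\sin(\alpha_i/2)}\le2+2(\cot\alpha_i)_+ .$$

If $\alpha_i^*$ is acute, the target polygon lies in a sector of angle $\alpha_i^*$ and radius $1/2$, so $h\le\frac12\sin\alpha_i^*$. Thus $\cot\alpha_i^*\le1/(2h)$ in all cases. With (12),

$$\|f\|<2+\frac1h+\frac{\|f\|}\kappa\le\frac2h+\frac{\|f\|}2,$$

and so $\|f\|<4/h$.

*Closure.* Rotate the target so that $q_1^*=q_1$. Adding (12) over at most $m/2$ vertices gives, for all $i$,

$$\|q_i-q_i^*\|\le\frac{m\|f\|}{4\kappa}\le\frac{h^2\|f\|}8<\frac h2 . \tag{13}$$

Let $Q:=\sum_i\ell_i(f^\top q_i)^2$. Since $\ell_i^*=\ell_i(1-f^\top q_i)$ and both polygons close,

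$$Q=\sum_i\ell_i^*f^\top(q_i^*-q_i)\le\frac{h^2\|f\|^2}8 .$$

On the other hand, $\ell_i\ge\ell_i^*$ whenever $f^\top q_i\ge0$. Also, $\sum_i\ell_i^*(f^\top q_i^*)_+$ equals $\|f\|$ times the width of the target in the direction of $f$. Jensen's inequality and (13) then give

$$Q\ge\Big(\sum_i\ell_i^*(f^\top q_i)_+\Big)^2\ge\frac{h^2\|f\|^2}4,$$

a contradiction. ∎

**Theorem 2.** *Let $p^*$ be convex and let (9) hold. The set of equilibria of (10) in $\mathcal C$ is exactly $\mathcal S^*$.*

*Proof.* The nonnegative function $\mathcal H$ vanishes on $\mathcal S^*$, so these points are equilibria.

Conversely, let $\Lambda$ and $U_I$ be the matrices with rows $\lambda_i^\top$ and $u_i^\top$, $i\in\mathcal V_I$. The interior part of (10) is

$$U_I=k_wL^\top\Lambda . \tag{14}$$

The matrix $L$ is invertible by Lemma 2, so $\Lambda=0$ at an equilibrium. Then $w=w^*$ by (3), and the interior agents exert no force on the boundary.

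By Lemma 3, the boundary agents coincide with those of some $\tilde p\in\mathcal S^*$. Both $p$ and $\tilde p$ solve $LX_I=W_BX_B$ with the weights $w^*$ and the same $X_B$. Hence $p=\tilde p$. ∎

Next we show that bounded energy implies a safety margin. For $c\ge0$, let

$$\mathcal C_c:=\{p\in\mathcal C:\mathcal H(p)\le c\},\qquad Y:=\frac{c}{k_w\min_{i\in\mathcal V_I,\,j\in\mathcal N_i}w^*_{ij}},$$

with $Y:=0$ if $\mathcal V_I=\varnothing$. Let $A^*>0$ be the smallest value of $[p_i^*,p_j^*,p_l^*]$ over the counterclockwise triples on bounded faces.

**Proposition 2.** *There are constants $\beta_c,D_c>0$, depending only on $c$ and $\mathcal H_B$, such that every $p\in\mathcal C_c$ has diameter at most $D_c$ and satisfies*

$$\delta(p)\ge\delta_c:=\frac{\beta_cA^*}{D_c}\exp\big(-Y-\sqrt{8NY}\big). \tag{15}$$

*Moreover, $\mathcal C_c$ is compact up to translations.*

*Proof.* *Boundary.* The bound $\mathcal H_B\le c$ confines each $\ell_i$ to a compact subset of $(0,\infty)$ and each $\alpha_i$ to a compact subset of $(0,\pi)$. The outer polygon therefore belongs, up to translations, to a compact family of strictly convex polygons. This gives $\beta(p)\ge\beta_c>0$ and a bound $D_c$ on the diameter.

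*Weights.* Both $w$ and $w^*$ have unit row sums, so (4) can be written as

$$\mathcal H_i=\sum_jw^*_{ij}\big(e^{s_{ij}}-1-s_{ij}\big).$$

Each bracket is nonnegative, and hence at most $y_i:=\mathcal H_i/\min_{j\in\mathcal N_i}w^*_{ij}$. The function $e^s-1-s$ is at least $s^2/2$ for $s\ge0$ and at least $s^2/(2+|s|)$ for $s\le0$. It follows that

$$-y_i-\sqrt{2y_i}\le s_{ij}\le\sqrt{2y_i}.$$

Since $\sum_iy_i\le Y$, the Cauchy–Schwarz inequality gives $\Omega\le Y+\sqrt{8NY}$.

*Clearance.* By (7), each vertex of a bounded face is at distance at least $\delta_c$ from every side of that face not incident with it.

Now consider the segment from an agent $v$ to a point of any link not incident with $v$. It lies in the outer polygon, so it starts in a closed bounded face containing $v$. Until it reaches a side of that face not incident with $v$, it runs inside the face or inside a link of $v$, where it meets no other link. Its length is therefore at least $\delta_c$.

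*Compactness.* A sequence in $\mathcal C_c$ with centroid $0$ has a subsequence converging to some $p$ with $\delta(p)\ge\delta_c$. If two links of $p$ without a common agent met, they would cross transversally at interior points. They would then also cross along the subsequence, which is impossible.

Thus $p$ is non-crossing and has the embedding of $p^*$. The bounds above keep all its faces strictly convex. Hence $p\in\mathcal C$, and $\mathcal H(p)\le c$ by continuity. ∎

**Theorem 3.** *Let $p^*$ be convex and let (9) hold. For every $p(0)\in\mathcal C$, with $c:=\mathcal H(p(0))$, the solution of (10) has the following properties.*

1. *It exists and remains in $\mathcal C$ for all $t\ge0$, and its centroid is constant.*
2. *It satisfies $\delta(p(t))\ge\delta_c$. In particular, no two agents collide, no agent blocks a link, and no two links cross.*
3. *It converges to a point $p_\infty\in\mathcal S^*$. For a constant $C>0$ that depends on $p(0)$ only through $c$,*

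$$\|p(t)-p_\infty\|\le2\sqrt{Cc}\;e^{-t/(2C)} .$$

*Hence (10) solves Problem 1.*

*Proof.* Translation invariance of $\mathcal H$ gives $\sum_ju_j=0$, and $\dot{\mathcal H}=-\|\nabla\mathcal H\|^2\le0$. By Proposition 2, the solution stays in a compact subset of $\mathcal C$. This proves the first two statements.

We claim that, for some $C>0$,

$$\mathcal H\le C\|\nabla\mathcal H\|^2\quad\text{on }\mathcal C_c . \tag{16}$$

By compactness, $L^{-1}$ is bounded on $\mathcal C_c$, so (14) gives $\|\Lambda\|\le C_1\|\nabla\mathcal H\|$. The boundary part of (10) then gives $\|\nabla\mathcal H_B\|\le C_2\|\nabla\mathcal H\|$. By (4), $\mathcal H_i\le D_c^2\|\lambda_i\|^2$.

It remains to show that $\mathcal H_B\le C_3\|\nabla\mathcal H_B\|^2$. At the target polygon, the Hessian of $\mathcal H_B$ is positive semidefinite. Its kernel consists of the variations that preserve all lengths and angles to first order, which are the infinitesimal rigid motions. The inequality therefore holds near the rigid copies of the target polygon. Elsewhere on $\{\mathcal H_B\le c\}$, it follows from Lemma 3 and compactness. This proves (16).

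Consequently, $\mathcal H(p(t))\le ce^{-t/C}$. Whenever $\mathcal H>0$,

$$-\frac{d}{dt}\sqrt{\mathcal H}=\frac{\|\nabla\mathcal H\|^2}{2\sqrt{\mathcal H}}\ge\frac{\|\dot p\|}{2\sqrt C}.$$

Integrating from $t$ to infinity gives the limit $p_\infty\in\mathcal C_c$ and the stated estimate. Since $\mathcal H(p_\infty)=0$, the limit is an equilibrium, and Theorem 2 places it in $\mathcal S^*$. ∎

**Corollary 1.** *Let $\mathcal G$ be maximal planar, let $p^*$ be non-crossing, and let (9) hold. If some continuous non-crossing motion from $p(0)$ approaches $\mathcal S^*$, then so does the solution of (10), with the guarantees of Theorem 3.*

*Proof.* All configurations sufficiently close to $\mathcal S^*$ have the embedding of $p^*$, and the embedding is constant along a non-crossing motion. All faces are triangles, so every non-crossing configuration is convex. Hence $p(0)\in\mathcal C$. ∎

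**Corollary 2.** *In the setting of Theorem 3, let $\dot p=u+\xi(t)$, where $\xi$ is locally square integrable. Then $p(t)\in\mathcal C$ for all $t\ge0$, whatever the size of $\xi$. If $\xi$ is square integrable on $[0,\infty)$, then $\inf_t\delta(p(t))>0$ and $\operatorname{dist}(p(t),\mathcal S^*)\to0$.*

*Proof.* We have $\dot{\mathcal H}\le-\frac12\|\nabla\mathcal H\|^2+\frac12\|\xi\|^2$. Thus $\mathcal H$ is bounded on bounded intervals, and Proposition 2 gives the first claim. In the second case, the solution stays in a single set $\mathcal C_c$. There, (16) gives $\dot{\mathcal H}\le-\mathcal H/(2C)+\frac12\|\xi\|^2$, so $\mathcal H\to0$. Compactness completes the proof. ∎

**Remark 2 (Size of the margin).** The bound (15) can be exponentially small in $N$, as are the known resolution bounds for centralized barycentric morphs [18]. It covers agents of finite size only when $\delta_c$ exceeds that size. We do not claim that an arbitrary prescribed margin is preserved.

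### C. Distributed Implementation in Local Frames

Let $F_i$ be the orthogonal matrix that describes the frame of agent $i$.

*Interior agents.* Problem (2) involves only inner products. Solving this two-variable concave problem with the measurements $F_i^\top r_{ij}$ returns $F_i^\top\lambda_i$ and the weights $w_{ij}$. With $e_{ij}:=r_{ij}/\|r_{ij}\|$, agent $i$ sends to each neighbor $j$ the two scalars

$$a_{ij}:=w_{ij}\lambda_i^\top e_{ij},\qquad b_{ij}:=w_{ij}\lambda_i^\top Ee_{ij}.$$

Agent $j$ measures the same link and reconstructs $w_{ij}\lambda_i=a_{ij}e_{ij}+b_{ij}Ee_{ij}$ in its own frame. This step is never singular, because $\|r_{ij}\|\ge\delta_c$.

*Boundary agents.* Agent $i$ sends $\mu_i$ to its two neighbors on the outer polygon. Each boundary agent can then evaluate its two vectors $g_i$ and $g_{i-1}$.

No state is stored, so the frames may rotate in time. Their handedness need not be agreed in advance either. Each agent knows from $p^*$ the counterclockwise order of its two links on an incident bounded face. Their angle is smaller than $\pi$ throughout $\mathcal C$, which tells the agent the positive sense of rotation.

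### D. Arbitrary Connected Plane Graphs

Non-convex faces can be filled with *virtual agents*, whose positions are controller states. The reduction to triangulations is borrowed from graph morphing [11], [19]. We use a theorem of Aronov, Seidel, and Souvaine [20]: two simple polygons whose vertices are labeled $1,\dots,n$ counterclockwise have triangulations that are isomorphic under this labeling, with $O(n^2)$ additional interior vertices.

**Theorem 4.** *Let $\mathcal G$ be connected, let $p^*$ and $p(0)$ be non-crossing, and let the frames be fixed and share their handedness.*

1. *If the two embeddings agree, finitely many virtual agents and links can be added so that (10), applied to the enlarged graph with gains satisfying (9), drives the real agents exponentially to $\mathcal S^*$. The motion is non-crossing, with clearance bounded away from zero. Information is exchanged only among agents on a common face.*
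2. *If the embeddings differ, no continuous non-crossing motion from $p(0)$ approaches $\mathcal S^*$.*

*Proof.* The second statement holds because the embedding is locally constant. For the first, carry out the following construction in both configurations.

At each corner of each face, place two virtual agents at a small distance $\varepsilon$ from the vertex, on the rays that trisect the corner. Join them to the vertex, and join all the virtual agents of the face cyclically along its boundary walk. For small $\varepsilon$, this lines the face with a triangle at each corner and a convex quadrilateral along each side. Split corresponding quadrilaterals by corresponding diagonals. What remains of a bounded face is a simple polygon.

In the unbounded face, add a large virtual triangle enclosing everything. Cut the remaining annulus into two simple polygons by two disjoint polygonal paths. Give the paths the same endpoints and the same numbers of vertices in both configurations. Perturb the virtual agents into general position, and apply [20] to each pair of corresponding polygons.

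We obtain two non-crossing configurations of one maximal planar graph containing $\mathcal G$, with the same embedding. Theorem 3 applies to them.

The construction in a face uses only its initial and target boundaries. One agent on the face stores the virtual agents of that face relative to itself. It learns the current shape of the face from measurements relayed along the boundary, with frames converted across each link as in Section V-C. Every link of the enlarged graph lies in a closed face, so each measurement or message required by (10) concerns a single face. ∎

A tree has only one face, so on a tree this construction gathers information from the whole team. Theorem 1 shows that memoryless laws on a path cannot avoid information of comparable range.

## VI. Examples

*Example (a): a collision of the linear law.* Place three boundary agents at their targets $(-1,0)$, $(1,0)$, and $(0,1)$, labeled 1, 2, 3. Agent 4 is linked to $1,2,3,5$, with all target weights equal to $1/4$. Agent 5 is linked to $1,2,4$, with target weights $1/8,1/8,3/4$. Their targets are $(0,4/13)$ and $(0,3/13)$.

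Start both on the vertical axis, at heights $0<y_5<y_4<1$. With the boundary fixed, the linear law $\dot p_i=\sum_jw^*_{ij}r_{ij}$ gives

$$\frac d{dt}(y_4-y_5)=\frac{1+y_5-3y_4}4-(y_4-y_5).$$

This equals $-0.2$ at $y_4=y_5=0.9$, so agents starting close enough to that state collide. In the proposed potential, with $\zeta:=y_5/y_4$,

$$\mathcal H_5=\frac34\ln\frac3{4\zeta}+\frac14\ln\frac1{4(1-\zeta)} .$$

This term is infinite at the collision. By Theorem 3, the controller (10) reaches the target shape from the same initial conditions.

*Example (b): a flexible graph.* Take two concentric squares with vertices $(\pm2,\pm2)$ and $(\pm1,\pm1)$, and link corresponding corners. The graph has 12 links, fewer than the $2N-3=13$ needed for rigidity. Each inner agent has the target weight $1/2$ on its outer neighbor and $1/4$ on each inner neighbor. Its virtual weights are its barycentric coordinates in the triangle of its neighbors, so no numerical maximization is needed.

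Here $m=4$, $P=16$, and $h=4$, and (9) reads $k_\alpha\ge2048\,k_\ell$. Of the 28 pairs of agents, 16 never sense each other. Theorem 3 keeps all 28 pairs apart from every initial configuration in $\mathcal C$.

## VII. Conclusion

On a plane sensing graph with convex faces, local barycentric weights control the geometry of the whole formation. Their relative entropy, together with a suitably weighted barrier on the outer polygon, has no undesired critical point among the configurations with those faces. Its gradient flow converges exponentially from all of them and prevents collisions and occlusions between agents that never sense each other. Memoryless laws of bounded range cannot give the corresponding guarantee on long paths, while virtual agents extend it to all connected plane graphs.

Open questions include margins that are polynomial in $N$, external obstacles, and memoryless laws for non-convex faces of bounded size. The sign argument of Proposition 1 is specific to the plane, so three-dimensional formations need a different safety proof.
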